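# Dimension, facets and extreme points of credal networks under epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bock and de Cooman described the joint credal set of a credal network under epistemic irrelevance by linear constraints, and found its extreme points for two unconnected binary variables. We strengthen both results, still allowing probabilities to be zero. For every network, we determine the dimension of the joint credal set and rewrite the constraints in that many unknowns. When each local model is either precise or a polytope of full dimension on its support, as in every binary network, we list all facets. When the local models come from a fixed finite collection of polytopes, each with an extreme point that is positive on its support, we show that the logarithm of the number of extreme points equals the dimension up to a factor $n^{O(\sqrt n)}$, for every graph with $n$ nodes. The factor is polynomial if the local models are also imprecise and of full dimension on their supports. Finally, we describe the extreme points for any number of unconnected binary variables.

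**Keywords.** Credal networks, epistemic irrelevance, irrelevant natural extension, linear constraints, facets, extreme points, independent natural extension.

## 1 Introduction

A credal network attaches sets of probability mass functions to the nodes of a directed acyclic graph. If the graph is read as a collection of epistemic irrelevance assessments, the most conservative joint model is the *irrelevant natural extension*. Cozman described this model by linear constraints, assuming positive lower probabilities [2, Section 8.3]. De Bock and de Cooman removed that assumption, proved the non-negativity constraints redundant [5, Theorem 9], and solved the resulting system for two unconnected binary variables [5, Theorem 12].

Later work has concentrated on inference, through decomposition methods [4] and hardness results [14]. The geometry of the joint model is less well understood. Ref. [4, Section 6] observes that the linear programs and their numbers of extreme points are exponentially large. Ref. [3] reports more than six million extreme points for a related model with four nodes. We know of no general determination of the dimension, the facets or the growth rate of the number of extreme points.

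We address these three questions. Theorem 1 reduces the system of Ref. [5] to the least possible number of unknowns, for every network. Theorem 2 removes every redundant inequality, for a class that includes all binary networks. Theorem 5 estimates the number of extreme points on an arbitrary graph, under a regularity condition on the local models. For instance, take $n$ binary variables whose local intervals come from a fixed finite list, none of them precise or vacuous. Whatever the graph, there are then $\exp(2^n n^{\pm O(1)})$ extreme points, so the growth is doubly exponential.

Sections 2 and 3 fix the notation and state the results that we use from Ref. [5]. Section 4 treats the linear constraints and Section 5 the extreme points. Section 6 works out the case of unconnected binary variables. All proofs are in the Appendix.

## 2 Graphs and variables

Let $G$ be the set of $n$ nodes of a directed acyclic graph. The parents, descendants and ascendants of a node $s$ are $P(s)$, $D(s)$ and $A(s)$. Its non-descendants are $PN(s):=G\setminus(\{s\}\cup D(s))$. A *leaf* is a node without children, and $A(M):=\bigcup_{s\in M}A(s)$.

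We call $T\subseteq G$ a *top set* if $A(T)\subseteq T$. Both $PN(s)$ and $PN(s)\cup\{s\}$ are top sets. A node of a top set $T$ is *terminal* in $T$ if it has no child in $T$. The terminal nodes form an *antichain* $M$, meaning that $M\cap A(M)=\emptyset$. The relation $T=A(M)\cup M$ is a bijection between top sets and antichains.

Each node $s$ carries a variable $X_s$ with a finite state space $\mathscr X_s$, and $\mathscr X_S:=\times_{s\in S}\mathscr X_s$. For a real function $p$ on $\mathscr X_G$ and $y\in\mathscr X_S$, the *marginal* $p(y)$ is the sum of $p$ over all configurations that extend $y$. For $x\in\mathscr X_{PN(s)}$, we call the function $p(x,X_s)$ on $\mathscr X_s$ the *$s$-section* of $p$ in the *context* $x$. Indicators are written $\mathbb I$, and $\langle\cdot,\cdot\rangle$ is the standard inner product.

## 3 Irrelevant natural extension

### 3.1 Local models

For every node $s$ and every configuration of its parents, we are given a credal set: a non-empty closed convex set of mass functions on $\mathscr X_s$. We denote it by $K_{s|x}$, where $x$ is any configuration that fixes the parents of $s$. It generates a convex cone $C_{s|x}$ and spans a linear space $V_{s|x}$. The elements of $V_{s|x}$ with sum zero form a space $V^0_{s|x}$ of dimension $d_{s|x}:=\dim K_{s|x}$.

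The *support* of $K_{s|x}$ is the set of states with positive upper probability. We say that $s$ is *precise at $x$* if $d_{s|x}=0$, and *imprecise at $x$* otherwise. An imprecise local model is *solid* if $V_{s|x}$ contains every function that vanishes outside the support. A local model for a binary variable is always precise or solid.

For a top set $T$, a configuration $x\in\mathscr X_T$ is *possible* if $x_s$ lies in the support of $K_{s|x}$ for all $s\in T$. The possible configurations form the set $\Omega_T$.

A *selection* $q$ picks a mass function $q_{s|x}\in V_{s|x}$ for every local model. We write $q_S(x):=\prod_{s\in S}q_{s|x}(x_s)$, so $q_G$ is the joint mass function of a Bayesian network.

### 3.2 The joint model

We use three results about the irrelevant natural extension $K^{\rm irr}(X_G)$. The first may serve as its definition: a mass function $p$ belongs to $K^{\rm irr}(X_G)$ if and only if [5, Theorem 6]
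$$p(x,X_s)\in C_{s|x}\quad\text{for all } s\in G \text{ and } x\in\mathscr X_{PN(s)}.\tag{1}$$

Second, suppose that each $K_{s|x}$ consists of the functions $v$ with sum one that satisfy $\langle\gamma,v\rangle\ge0$ for all $\gamma$ in some set $\Gamma_{s|x}$. Then $K^{\rm irr}(X_G)$ consists of the real functions $p$ with sum one that satisfy [5, Theorem 9]
$$\langle\gamma,p(x,X_s)\rangle\ge0\quad\text{for all } s\in G,\ x\in\mathscr X_{PN(s)} \text{ and } \gamma\in\Gamma_{s|x}.\tag{2}$$

Third, marginalising $K^{\rm irr}(X_G)$ to a top set $T$ gives the irrelevant natural extension of the sub-network on $T$ [5, Proposition 7].

## 4 A minimal linear program

### 4.1 Removing unknowns

System (2) has one unknown for every joint configuration. To see how many are needed, fix a selection $q$ and a basis of each space $V^0_{s|x}$. For an antichain $M$, a configuration $y\in\Omega_{A(M)}$ and basis vectors $v_s\in V^0_{s|y}$, $s\in M$, define
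$$b(x):=\mathbb I_{\{y\}}(x_{A(M)})\prod_{s\in M}v_s(x_s)\prod_{t\notin A(M)\cup M}q_{t|x}(x_t).\tag{3}$$
The empty antichain gives $b=q_G$. Let $\mathscr B$ be the family of all these functions with $M\ne\emptyset$.

**Theorem 1.** *For every credal network, the family $\mathscr B$ is linearly independent and the affine hull of $K^{\rm irr}(X_G)$ is $\mathscr A:=q_G+\operatorname{span}\mathscr B$. The dimension of $K^{\rm irr}(X_G)$ is therefore*
$$\Delta:=\sum_{\substack{M\ne\emptyset\\ \text{antichain}}}\Delta_M,\qquad\text{where}\quad\Delta_M:=\sum_{y\in\Omega_{A(M)}}\ \prod_{s\in M}d_{s|y}.$$

Substituting $p=q_G+\sum_{b\in\mathscr B}\lambda_b b$ in (2) gives a system in $\Delta$ unknowns that needs no equality constraints. No system with fewer unknowns can have $K^{\rm irr}(X_G)$ as an affine image of its solution set.

The proof adapts Hoeffding's decomposition [10] to the graph; a related basis for Bayesian networks appears in Ref. [9]. For precise roots that each have one vacuous child, Theorem 1 recovers the known dimension of the no-signalling polytope [15].

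### 4.2 Removing inequalities

Suppose now that every local model is either precise or a solid polytope. A facet of a solid local model is the *null facet of $z$* if it lies in the hyperplane $v(z)=0$, for a state $z$ in the support. All other facets are *proper*. We identify a facet with a function $\gamma$ on the support for which $\langle\gamma,v\rangle\ge0$ is the corresponding inequality. For the null facet of $z$ we take $\gamma=\mathbb I_{\{z\}}$.

For top sets $T\subseteq S$, we say that $y\in\Omega_T$ *settles* $S$ if every node of $S\setminus T$ is precise at every $x\in\Omega_S$ that extends $y$.

**Theorem 2.** *Suppose that every local model is precise or a solid polytope. Then $K^{\rm irr}(X_G)$ consists of the $p\in\mathscr A$ that satisfy the following inequalities, in which $T$ ranges over the non-empty top sets.*

*(a) $\langle\gamma,p(y,X_s)\rangle\ge0$, whenever $s$ is terminal in $T$, the configuration $y\in\Omega_{T\setminus\{s\}}$ settles $PN(s)$, all terminal nodes of $T$ are imprecise at $y$, and $\gamma$ is a proper facet of $K_{s|y}$.*

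*(b) $p(y)\ge0$, whenever $y\in\Omega_T$ settles $G$ and, for every terminal node $s$ of $T$, the model $K_{s|y}$ is imprecise and has a null facet of $y_s$.*

*None of these inequalities can be omitted. They correspond one-to-one to the facets of $K^{\rm irr}(X_G)$.*

If no local model is precise, a configuration settles only the set on which it is defined. This gives the following special case.

**Corollary 3.** *If all local models are solid polytopes, then $K^{\rm irr}(X_G)$ has one facet for every node, possible context and proper local facet. Its other facets are given by $p(x)\ge0$, for those $x\in\Omega_G$ such that $K_{s|x}$ has a null facet of $x_s$ for every leaf $s$.*

In other networks, the saving can be exponential. Take $m$ disjoint pairs $t_i\to s_i$, where $t_i$ is precise and uniform on $k\ge2$ states. Let $s_i$ be binary, with a non-degenerate interval inside $(0,1)$ when $X_{t_i}=1$ and a precise model otherwise. System (2) has $(2k)^m$ unknowns. Theorems 1 and 2 replace it by $2^m-1$ unknowns and $m2^m$ inequalities, whatever the value of $k$.

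## 5 The number of extreme points

Large dimension does not by itself force many extreme points. For unconnected vacuous variables, $K^{\rm irr}(X_G)$ is a simplex and has only $\Delta+1$ of them. A local condition rules this out.

An extreme point of a credal set is *full* if it is positive on the whole support. Every polytope with positive lower probabilities has one. So does every binary credal set except the vacuous one, including an interval such as $[0,\frac12]$.

We need a quantitative form of this condition. Let $0<\theta\le\frac12$. A local polytope $K$, with cone $C$ and span $V$, is *$\theta$-regular* if it has at most $1/\theta$ facets and satisfies the following.

R1. There are an extreme point $r$ and an element $u$ of $K$, both at least $\theta$ on the support, such that $u+v\in C$ for all $v\in V$ with $\|v\|_\infty\le\theta$.

R2. If $K$ is imprecise, there are a mass function $e\in V$ and a set $F$ of states such that $e(F)=0$, while $F$ has lower probability at least $\theta$ under $K$.

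**Lemma 4.** *A finitely generated credal set with a full extreme point is $\theta$-regular for all sufficiently small $\theta$.*

A single $\theta$ therefore serves for all networks built from a fixed finite collection of such local models. Let $\nu$ denote the number of extreme points of $K^{\rm irr}(X_G)$.

**Theorem 5.** *For every $\theta$ there is a constant $c$ such that every credal network with $n\ge2$ nodes and $\theta$-regular local models satisfies*
$$n^{-c\sqrt n}\,\Delta\ \le\ \ln\nu\ \le\ c\,n\,\Delta.\tag{4}$$
*If all local models are also solid, then $\Delta=|\Omega_G|-1$ and*
$$n^{-c}\,\Delta\ \le\ \ln\nu\ \le\ c\,\Delta\ln n.\tag{5}$$

There is no restriction on the graph. The upper bounds follow by counting constraints. The lower bounds use a random linear functional, in the manner of Figiel, Lindenstrauss and Milman [7] and Barvinok [1]. That method requires a polytope with comparable inner and outer radii, whereas the probabilities in $K^{\rm irr}(X_G)$ may vanish or vary by exponential factors. The main step, Lemma 9, constructs a face on which the relevant probabilities are bounded by a fixed Bayesian network and which retains enough of the dimension.

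## 6 Case study of $n$ binary variables

Consider $n$ unconnected variables with values in $\{0,1\}$, where the probability of $X_s=1$ lies in $[\underline p_s,\overline p_s]$. The joint model is their independent natural extension. Two configurations are *neighbours* if they differ in one coordinate $s$. For an element $p$ of the joint model, join two neighbours in the support of $p$ by an edge if their normalised pair of masses is an extreme point of $K_s$. We call the result the *tight graph* of $p$.

**Proposition 6.** *An element of the independent natural extension of $n$ binary variables is extreme if and only if its tight graph is connected.*

Each mass of an extreme point is thus, up to normalisation, a product of local odds bounds and their inverses along a path. The criterion is the counterpart of known ones for Lipschitz functions [6] and order polytopes [16]. In two cases it gives closed expressions.

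**Corollary 7.** *(a) Suppose that $0=\underline p_s<\overline p_s<1$ for all $s$. The extreme points are obtained by conditioning $\prod_s\overline p_s^{\,x_s}(1-\overline p_s)^{1-x_s}$ on the non-empty down-sets of $\{0,1\}^n$. Hence $\nu+1$ is the $n$th Dedekind number.*

*(b) Suppose that the odds of $X_s=1$ range over $[o_s/\lambda,\,o_s\lambda]$, with $o_s>0$ and a common $\lambda>1$. The extreme points are the mass functions proportional to $\lambda^{f(x)}\prod_so_s^{x_s}$, where $f(0,\dots,0)=0$ and $f$ differs by exactly one between any two neighbours.*

In case (a), $\nu=2,5,19,167,7580$ for $n=1,\dots,5$. Kleitman's theorem [13] gives $\log_2\nu\sim\binom n{\lfloor n/2\rfloor}$, which is of order $\Delta/\sqrt n$. The factor $n^{-c}$ in (5) therefore cannot be replaced by a constant.

In case (b), $n=2$ gives the six extreme points of Walley's example [17, Section 9.3.4]. Galvin's count of the functions $f$ [8, Theorem 1.4] gives $\nu\sim2\mathrm e\cdot2^{2^{n-1}}$.

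## 7 Summary and Conclusions

The linear description of Ref. [5] can be reduced to the minimal number of unknowns for every network. When the local models are precise or solid polytopes, it can also be reduced to an irredundant list of inequalities. For uniformly regular local models, the dimension determines the logarithm of the number of extreme points up to a subexponential factor. If these models are also solid, a list of extreme points is doubly exponentially long in $n$.

Three questions remain open here. Theorem 2 does not cover imprecise local models that are not solid. Theorem 5 needs some restriction on the local models, but we have not classified those without a full extreme point. We also do not know whether the factor $n^{-c\sqrt n}$ in (4) can be made polynomial.

## Appendix: Proofs

We abbreviate $K^{\rm irr}(X_G)$ to $K^{\rm irr}$. Let $W$ be the space of functions on $\mathscr X_G$ that vanish outside $\Omega_G$ and whose sections lie in the corresponding spaces $V_{s|x}$. Let $q^\circ$ be a selection of relative interior points of the local models. We repeatedly use the following fact.

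**(S)** If $T$ is a top set with $P(s)\subseteq T$ and $s\notin T$, then $T\subseteq PN(s)$. Hence $p(x_T,X_s)$ is a sum of $s$-sections that all refer to the same local model.

### A.1 Proof of Theorem 1

*Step 1: $W$ is the linear span of $K^{\rm irr}$.* By (1), every $p\in K^{\rm irr}$ vanishes outside $\Omega_G$ and lies in $W$. Conversely, take $w\in W$. In a possible context, the section of $q_G^\circ$ is interior to $C_{s|x}$ relative to $V_{s|x}$. In any other context, the sections of $q^\circ_G$ and $w$ vanish. For small $\varepsilon>0$, the function $q_G^\circ+\varepsilon w$ is therefore a positive multiple of an element of $K^{\rm irr}$, so $w$ lies in the span.

The affine hull of $K^{\rm irr}$ thus consists of the elements of $W$ with sum one.

*Step 2: commuting projections.* For a top set $T$, define $(E_Tp)(x):=p(x_T)\,q_{G\setminus T}(x)$. Let $S$ be another top set. Summing first over the nodes outside $S\cup T$, in reverse topological order, and then over $T\setminus S$, gives
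$$(E_Tp)(x_S)=p(x_{S\cap T})\,q_{S\setminus T}(x).\tag{6}$$
Hence $E_SE_T=E_{S\cap T}$.

Apply (6) with $S=PN(t)\cup\{t\}$. If $t\notin T$, the $t$-sections of $E_Tp$ are multiples of $q_{t|x}$. If $t\in T$, they are multiples of sums of $t$-sections of $p$, by (S). Also, $E_Tp$ vanishes outside $\Omega_G$ if $p$ does. So $E_TW\subseteq W$.

Write $E_s:=E_{PN(s)}$ and, for any $T\subseteq G$,
$$Q_T:=\prod_{s\in T}(I-E_s)\prod_{s\notin T}E_s .$$
These projections annihilate one another and sum to the identity, so $W=\bigoplus_TQ_TW$.

If $t\in A(s)$, then $PN(t)\subseteq PN(s)$ and $(I-E_s)E_t=0$. Hence $Q_T=0$ unless $T$ is a top set. For a top set, $\bigcap_{s\notin T}PN(s)=T$, and so
$$Q_TW=\{p\in W: E_Tp=p\text{ and }E_sp=0\text{ for all }s\in T\}.$$

*Step 3: the summands.* Let $T=A(M)\cup M$, with $M$ an antichain, and take $p\in Q_TW$. For $s\in M$, we have $0=E_sE_Tp=E_{T\setminus\{s\}}p$. The marginal of $p$ on $T$ therefore sums to zero over $x_s$. By (S), it lies in $V^0_{s|x}$ as a function of $x_s$. This holds for all $s\in M$, so
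$$p(y,X_M)\in\bigotimes_{s\in M}V^0_{s|y}\quad\text{for all }y\in\Omega_{A(M)}.$$
Since $p=E_Tp$, it is a linear combination of the functions (3) for $M$.

Conversely, let $b$ be such a function. It vanishes outside $\Omega_G$ and satisfies $E_Tb=b$. Its marginal vanishes on every subset of $T$ that omits a node of $M$. Hence $E_sb=E_{PN(s)\cap T}\,b=0$ for $s\in T$, and (6) yields the following.

**(B)** The $t$-sections of $b$ vanish for $t\in A(M)$. For $t\in M$ they are multiples of $v_t$, and vanish unless the context extends $y$. For all other $t$ they are multiples of $q_{t|x}$.

Thus $b\in Q_TW$. The functions (3) for a fixed $M$ are linearly independent, because their marginals on $T$ are. They therefore form a basis of $Q_TW$. Finally, $q_G$ has sum one and every $b\in\mathscr B$ has sum zero, so Step 1 completes the proof. ∎

### A.2 Proof of Theorem 2

Let $T\subseteq S$ be top sets, and suppose that all nodes of $S\setminus T$ are precise at $x\in\Omega_S$. Removing these nodes in reverse topological order and using (S) gives
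$$p(x)=q^\circ_{S\setminus T}(x)\,p(x_T)\quad\text{for all }p\in W.\tag{7}$$

**Sufficiency.** The listed inequalities hold on $K^{\rm irr}$ by (1) and (S). Conversely, suppose that $p\in\mathscr A$ satisfies them.

*Step 1: proper facets.* Fix $s$, a parent configuration at which it is imprecise, and a proper facet $\gamma$. Write $h(\cdot):=\langle\gamma,p(\cdot,X_s)\rangle$. For a possible context $x$ with this parent configuration, let $T_s(x)$ be the smallest top set that contains $s$ and all nodes of $PN(s)$ that are imprecise at $x$. We prove $h(x)\ge0$ by downward induction on $|T_s(x)|$.

Put $T:=T_s(x)$ and $y:=x_{T\setminus\{s\}}$. The terminal nodes of $T$ include $s$ and are imprecise at $y$. By (7), $h(x)$ is a positive multiple of $h(y)$. If $y$ settles $PN(s)$, then $h(y)\ge0$ is an inequality of type (a).

Otherwise, every possible context $x'$ extending $y$ has $T_s(x')\supseteq T$, and at least one inclusion is strict. Summing over these contexts, and applying (7) to those with $T_s(x')=T$, gives
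$$(1-\alpha)\,h(y)=\sum_{x':\,T_s(x')\supsetneq T}h(x'),\qquad \alpha:=\sum_{x':\,T_s(x')=T}q^\circ_{PN(s)\setminus T}(x').\tag{8}$$
The weights $q^\circ_{PN(s)\setminus T}(x')$ are positive and sum to one over all these contexts, so $\alpha<1$. The induction hypothesis gives $h(y)\ge0$.

*Step 2: non-negativity.* We claim that $p(y)\ge0$ whenever $T$ is a top set, $y\in\Omega_T$, and all terminal nodes of $T$ are imprecise at $y$. For $T=\emptyset$ this reads $1\ge0$.

Call a terminal node $s$ *bad* if $K_{s|y}$ has no null facet of $y_s$. We use downward induction on $|T|$ and, for fixed $T$, upward induction on the number of bad nodes. For $x\in\Omega_G$, let $T(x)$ be the smallest top set containing all nodes that are imprecise at $x$.

- Suppose that $y$ does not settle $G$. As in (8), $p(y)$ is a positive multiple of the sum of $p(x)$ over the possible extensions $x$ with $T(x)\supsetneq T$. Each term is non-negative, by (7) and induction.
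- Suppose that $y$ settles $G$ and no node is bad. Then $p(y)\ge0$ is an inequality of type (b).
- Suppose that $s$ is bad. By Farkas's lemma, $\mathbb I_{\{y_s\}}$ is a non-negative combination of the facets $\gamma$ of $K_{s|y}$. Pair this combination with $p(y_{T\setminus\{s\}},X_s)$. Proper facets contribute non-negative terms, by Step 1 and (S). Null facets contribute non-negative multiples of terms $p(y')$, where $y'\in\Omega_T$ has one bad node fewer.

This proves the claim, and (7) gives $p\ge0$. Every section of $p$ now lies in $V_{s|x}$, is non-negative, and satisfies all proper facet inequalities. Hence (1) holds.

**Irredundancy.** All listed inequalities are strict at $q_G^\circ$. For each one, we construct $p\in\mathscr A$ at which it is tight and all others are strict. For small $\varepsilon>0$, the function $p+\varepsilon(p-q_G^\circ)$ then violates that inequality alone.

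The left-hand side of (a) is a sum over the possible contexts $x$ that extend $y$. Each of them has $T_s(x)=T$ and so determines $(T,y)$. The same holds for (b), with $T(x)$. It therefore suffices to check strictness in individual possible contexts and configurations. Let $M$ be the set of terminal nodes of $T$, and let $J$ be the indicator of $x_{A(M)}=y_{A(M)}$.

*Type (a).* Choose $g$ in the relative interior of the facet $\gamma$. As this facet is proper, $g$ is positive on the support. Obtain the selection $q$ from $q^\circ$ by replacing $q^\circ_{s|y}$ with $g$, and put $v:=q^\circ_{s|y}-g$. Then $\langle\gamma,v\rangle>0$.

By solidity, there is a selection $q'$ that is positive on all supports and has $q'_{t|y}(y_t)=\frac13$ for $t\in M\setminus\{s\}$. Let $\psi_t$ equal $1$ at $y_t$ and $-\frac12$ elsewhere, so that $q'_{t|y}\psi_t\in V^0_{t|y}$. Define
$$w(x):=q'_{G\setminus\{s\}}(x)\,v(x_s)\Big[\mathbb I_{\{y_{P(s)}\}}(x_{P(s)})-J(x)\prod_{t\in M\setminus\{s\}}\psi_t(x_t)\Big].$$
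This is a linear combination of functions (3) for the selection $q'$ and the antichains $\{s\}$ and $M$. Hence $p:=q_G+\varepsilon w\in\mathscr A$.

In a possible context $x$ with $x_{P(s)}=y_{P(s)}$, the value $\langle\gamma,p(x,X_s)\rangle$ is a positive multiple of the bracket. The bracket is zero if $x$ extends $y$ and positive otherwise. All other local facet inequalities in possible contexts are strict at $q_G$, which is also positive on $\Omega_G$. Both properties persist for small $\varepsilon>0$.

*Type (b).* For $t\in M$, choose $g_t$ in the relative interior of the null facet of $y_t$, and put $g_t^a:=(1-a)g_t+a\mathbb I_{\{y_t\}}$. Fix $0<\varepsilon<\frac12$ so small that $g_t^a$ is relatively interior to $K_{t|y}$ for $0<a\le2\varepsilon$. Obtain $q$ from $q^\circ$ by setting $q_{t|y}:=g_t^\varepsilon$ for $t\in M$. Let $\psi_t$ equal $1$ at $y_t$ and $-\varepsilon/(1-\varepsilon)$ elsewhere. By Theorem 1,
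$$p:=q_G\Big(1-J\prod_{t\in M}\psi_t\Big)\in\mathscr A .$$
This function is zero on the extensions of $y$ and positive elsewhere on $\Omega_G$. Its $t$-sections in possible contexts are as follows.

- If $t\in A(M)$, or if $t\in M$ and $J=0$, the section is that of $q_G$.
- If $t\in M$ and $J=1$, it is a positive multiple of $g_t^{\varepsilon(1-a)}$, where $a\in[-1,1]$ is the product of the other factors $\psi$.
- If $t\notin T$, it is a positive multiple of $q_{t|x}$, unless the context extends $y$. In that case $t$ is precise, because $y$ settles $G$.

All proper facet inequalities are therefore strict, as required.

Finally, an irredundant system of inequalities that describes a polytope within its affine hull has exactly one inequality per facet. ∎

### A.3 Proof of Lemma 4

Take a full extreme point $r$ and a relative interior point $u$. Then R1 and the bound on the number of facets hold for small $\theta$.

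Suppose that $K$ is imprecise, and let $Q\supseteq K$ be the polytope of all mass functions in $V$. Since $r$ is positive on the support, it is relatively interior to $Q$, so $Q\ne K$. Choose an extreme point $e$ of $Q$ outside $K$, and let $F$ be its zero set. If $p\in Q$ and $p(F)=0$, then $e\pm\varepsilon(p-e)\in Q$ for small $\varepsilon$, which forces $p=e$. Hence $p(F)>0$ throughout the compact set $K$, and R2 holds for small $\theta$. ∎

### A.4 Proof of Theorem 5

The first lemma is a version of the argument in Refs. [1, 7], with weights chosen as by Kiefer and Wolfowitz [12]. It uses Hoeffding's inequality [11]: for independent uniform signs $\sigma_j$, real $a_j$ with $\sum_ja_j^2\le a^2$, and $\tau>0$, the probability that $\sum_j\sigma_ja_j\ge\tau$ is at most $\exp(-\tau^2/(2a^2))$.

**Lemma 8.** *Let $Z$ be a finite set, $U\subseteq\mathbb R^Z$ a subspace of dimension $k\ge1$, and $\rho>0$. Suppose that a polytope $Q\subseteq[0,R]^Z$ contains $f_0+\rho\varphi$ for some $f_0$ and all $\varphi\in U$ with $\|\varphi\|_\infty\le1$. Then its number of extreme points $\nu(Q)$ satisfies*
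$$\ln(2\nu(Q))\ge\frac{\rho^2k}{4R^2\ln(4|Z|)}.$$

*Proof.* Choose a mass function $\mu$ on $Z$ that maximises the Gram determinant in $L^2(\mu)$ of a fixed basis of $U$. The maximum is positive, so $U$ has an orthonormal basis $\varphi_1,\dots,\varphi_k$. The derivative of the log-determinant towards the point mass at $x$ is $\sum_j\varphi_j(x)^2-k$. By maximality, $\sum_j\varphi_j(x)^2\le k$ for all $x\in Z$.

Let $g:=\sum_j\sigma_j\varphi_j$ and $\tau:=\sqrt{2k\ln(4|Z|)}$. By Hoeffding's inequality and a union bound, $\|g\|_\infty\le\tau$ with probability at least $\frac12$. On that event, $f_0+\rho g/\tau\in Q$. Since $\langle g,g\rangle_\mu=k$, some extreme point $f$ then satisfies $\langle g,f-f_0\rangle_\mu\ge\rho k/\tau$.

For a fixed $f\in Q$, Bessel's inequality gives $\sum_j\langle\varphi_j,f-f_0\rangle_\mu^2\le R^2$. The probability that this $f$ satisfies the previous inequality is therefore at most $\exp(-\rho^2k^2/(2\tau^2R^2))$. A union bound over the extreme points gives the result. ∎

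From now on, all local models are $\theta$-regular, with $r,u,e,F$ as in R1 and R2. For precise models, put $e:=r=u$. By R1, every support has at most $1/\theta$ states.

Consider a network with at most $n$ nodes. Choose a set $L$ of $\ell$ leaves and distinct nodes $s_1,\dots,s_m\in L$, where $m=0$ is allowed. Define the top sets
$$H:=G\setminus\{s_1,\dots,s_m\},\qquad H_0:=G\setminus L,\qquad H_i:=H_{i-1}\cap A(s_i)\quad(1\le i\le m).$$
Let $Z$ consist of the $x\in\Omega_H$ such that, for each $i$, the node $s_i$ is imprecise at every element of $\Omega_H$ that agrees with $x$ on $H_{i-1}$.

On $H$, let $\tilde q$ be the selection that uses $r$ at the nodes of $H_m$ and $(1-\frac\theta n)r+\frac\theta nu$ at the other nodes. Each local ratio $\tilde q/r$ lies in $[1-\frac\theta n,1+\frac1n]$, so
$$\tfrac12r_H\le\tilde q_H\le3r_H.\tag{9}$$

**Lemma 9.** *Let $U$ be a linear space of functions on $\Omega_H$ such that every $\varphi\in U$ satisfies the following.*

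*U1. The function $\tilde q_H\varphi$ lies in the space $W$ of the sub-network on $H$ and has sum zero. For $t\in H_m$, its $t$-sections are multiples of $r_{t|x}$.*

*U2. The maximum of $|\varphi|$ over $\Omega_H$ is attained in $Z$.*

*Then $\ln\nu\ge\theta^{4\ell+5}\dim U/(10^4n^3)$.*

*Proof.* We may assume that $\dim U\ge1$.

*Step 1: a face.* Let $J_i$ be the event that $s_i$ is imprecise at $x$ and $x_{s_i}\in F_{s_i|x}$. A node $t\in H_{i-1}\setminus H_i$ is not an ascendant of $s_i$, so each context of $t$ determines whether $J_i$ occurs. Let $\Phi$ consist of the $p\in K^{\rm irr}$ whose $t$-section is a multiple of $r_{t|x}$

- in every context, if $t\in H_m$;
- in every context in which $J_i$ occurs, if $t\in H_{i-1}\setminus H_i$.

Each $r_{t|x}$ spans an extreme ray of $C_{t|x}$, so $\Phi$ is a face of $K^{\rm irr}$.

*Step 2: an outer bound.* Take $p\in\Phi$ and $x\in Z$. Adding nodes in topological order and summing the conditions above over contexts gives
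$$p(x_{H_m})=r_{H_m}(x),\qquad p(x_{H_{i-1}},J_i)=p(x_{H_i},J_i)\,r_{H_{i-1}\setminus H_i}(x).$$
By the definition of $Z$, condition R2 applies to the leaf $s_i$ in every possible context that extends $x_{H_{i-1}}$. Hence
$$\theta\,p(x_{H_{i-1}})\le p(x_{H_{i-1}},J_i)\le p(x_{H_i})\,r_{H_{i-1}\setminus H_i}(x).$$
Iterating gives $p(x_{H_0})\le\theta^{-m}r_{H_0}(x)$. The set $H\setminus H_0$ has $\ell-m$ nodes, so R1 and (9) give
$$p(x)\le p(x_{H_0})\le\theta^{-\ell}r_H(x)\le2\theta^{-\ell}\tilde q_H(x).$$
The linear map $\pi(p):=(p(x)/\tilde q_H(x))_{x\in Z}$ therefore sends $\Phi$ into $[0,2\theta^{-\ell}]^Z$.

*Step 3: an inner bound.* Put $\varepsilon:=\theta^m/12$ and $\eta:=\theta^2/n$. For $\varphi\in U$ with $\|\varphi\|_\infty\le1$, define
$$p^\varphi(x):=(1-\varepsilon)\,r_H(x)\prod_{i=1}^mu_{s_i|x}(x_{s_i})+\varepsilon\,\tilde q_H(x)\big(1+\eta\varphi(x_H)\big)\prod_{i=1}^me_{s_i|x}(x_{s_i}).$$
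This is a mass function that vanishes outside $\Omega_G$. To show that it lies in $\Phi$, we check its sections in possible contexts.

An $s_i$-section has the form $au+a'e$. By R1 and (9),
$$a\ge\tfrac12\theta^{m-1}r_H(x),\qquad 0\le a'\le6\varepsilon\,r_H(x)\le\theta a.$$
It therefore lies in the local cone, by R1.

Now let $t\in H$. The factors for the leaves $s_i\in D(t)$ sum to one. The factors for the other $s_i$ are non-negative and fixed by the context. The first term of $p^\varphi$ thus contributes a non-negative multiple of $r_{t|x}$. If $t\in H_m$, so does the second, by U1. If $t\notin H_m$, the second contributes a non-negative multiple of
$$\tilde q_{t|x}+\eta v=\big(1-\tfrac\theta n\big)r_{t|x}+\tfrac\theta n\,(u_{t|x}+\theta v),$$
where $v\in V_{t|x}$ by U1, and $\|v\|_\infty\le1$ because $\|\varphi\|_\infty\le1$. This lies in $C_{t|x}$, by R1.

Hence $p^\varphi\in K^{\rm irr}$, and the first condition defining $\Phi$ holds. The second holds because the second term of $p^\varphi$ vanishes on each $J_i$, by R2.

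*Step 4: counting.* We have $\pi(p^\varphi)=\pi(p^0)+\varepsilon\eta\,\varphi|_Z$. By U2, restriction to $Z$ preserves the supremum norm on $U$, and therefore its dimension. Apply Lemma 8 to $\pi(\Phi)$, which has at most $\nu$ extreme points, with
$$R=2\theta^{-\ell},\qquad\rho=\varepsilon\eta\ge\frac{\theta^{\ell+2}}{12n},\qquad\ln(4|Z|)\le\ln(4\theta^{-n})\le\frac{2n}\theta .$$
This gives $\ln(2\nu)\ge\theta^{4\ell+5}\dim U/(4608n^3)$. As $\pi(\Phi)$ is not a single point, $\nu\ge2$ and $\ln\nu\ge\frac12\ln(2\nu)$. ∎

We can now prove the theorem.

**Upper bounds.** Within $\mathscr A$, the set $K^{\rm irr}$ is described by the facet inequalities of the local cones in the possible contexts. Their number $f$ is at most $n|\Omega_G|/\theta\le n\theta^{-n-1}$. The case $\Delta=0$ is trivial, so assume from now on that $\Delta\ge1$. Each extreme point is determined by $\Delta$ tight inequalities, so
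$$\nu\le\binom f\Delta\le(3f/\Delta)^\Delta .$$
This gives the upper bound in (4). If all local models are solid, $W$ contains every function that vanishes outside $\Omega_G$. Then $\Delta=|\Omega_G|-1$ and $f/\Delta\le2n/\theta$, which gives the upper bound in (5).

**Lower bound in (5).** Put $\ell_0:=\lfloor\log_2n\rfloor+1$. We choose $L$, with $\ell\le\ell_0$, and $s_1,\dots,s_m$ so that every node of $H_m$ has a descendant in $L':=L\setminus\{s_1,\dots,s_m\}$.

If there are fewer than $\ell_0$ leaves, let $L$ contain all of them and take $m=0$. Otherwise, let $L$ be any set of $\ell_0$ leaves. Since $2^{\ell_0}>n$, some subset $\{s_1,\dots,s_m\}$ of $L$ differs from $D(t)\cap L$ for every $t\in G\setminus L$. For $t\in H_m$, the set $D(t)\cap L$ contains this subset, and so contains it strictly.

For each local model of each $s\in L'$, choose a non-zero function $\psi_{s|x}$ on its support with mean zero under $\tilde q_{s|x}$. Let $U$ consist of the functions
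$$g(x_{H_0})\prod_{s\in L'}\psi_{s|x}(x_s),\qquad g\in\mathbb R^{\Omega_{H_0}},$$
that have mean zero under $\tilde q_H$.

For $\varphi\in U$ and $t\in H_m$, the $t$-sections of $\tilde q_H\varphi$ vanish, because they involve a sum over a leaf in $L'$. Solidity gives the rest of U1, and also $Z=\Omega_H$, so U2 holds. Moreover,
$$\dim U\ge|\Omega_{H_0}|-1\ge\theta^\ell|\Omega_G|-1,\qquad\theta^\ell\ge\theta\,n^{-\log_2(1/\theta)}.$$
If $\theta^\ell|\Omega_G|\ge2$, Lemma 9 gives the required bound. Otherwise $\Delta<2\theta^{-\ell}$, and the bound follows from $\nu\ge2$.

**Lower bound in (4).** The extension of a sub-network on a top set is a linear image of $K^{\rm irr}$, so it has at most $\nu$ extreme points. We may therefore apply Lemma 9 to such sub-networks. There are at most $\beta:=(n+1)^{\sqrt n}$ sets of at most $\sqrt n$ nodes.

*Case 1: antichains of size at most $\sqrt n$ contribute at least $\Delta/2$ to $\Delta$.* One of them has $\Delta_M\ge\Delta/(2\beta)$. In the sub-network on $A(M)\cup M$, take $L=M$ and $m=0$. Let $U$ be spanned by the functions $b/\tilde q_H$, where $b$ ranges over the functions (3) for $M$ and the selection $\tilde q$. Condition U1 follows from (B), and U2 holds because $Z=\Omega_H$. Hence
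$$\ln\nu\ge\frac{\theta^{4\sqrt n+5}}{10^4n^3}\cdot\frac{\Delta}{2\beta}.$$

*Case 2: larger antichains contribute at least $\Delta/2$.* For such an antichain $M$, the sets $A(s)\setminus A(M\setminus\{s\})$, $s\in M$, are pairwise disjoint. One of them therefore has at most $\sqrt n$ elements. By the pigeonhole principle, there are a node $s$, a set $B$ with $|B|\le\sqrt n$, and a family $\mathscr M$ of these antichains, all containing $s$, such that
$$\sum_{M\in\mathscr M}\Delta_M\ge\frac\Delta{2n\beta}\qquad\text{and}\qquad A(s)\setminus A(M')=B\quad\text{for all }M\in\mathscr M,$$
where $M':=M\setminus\{s\}\ne\emptyset$.

The node $s$ is a leaf of the sub-network on $\bigcup_{M\in\mathscr M}(A(M)\cup M)$. In this sub-network, take $L=\{s\}$ and $m=1$. Then $H_1=A(s)$, and $Z$ consists of the $x\in\Omega_H$ at which $s$ is imprecise.

Call $y'\in\Omega_{A(M')}$ *good* if it has an extension $y\in\Omega_{A(M)}$ at which $s$ is imprecise. Consider the functions (3) on $H$, for the selection $\tilde q$, the antichains $M'$ with $M\in\mathscr M$, and the good configurations. Let $U$ be spanned by their quotients by $\tilde q_H$. These are linearly independent by Theorem 1. Each $y'$ has at most $\theta^{-|B|}$ extensions in $\Omega_{A(M)}$, and $d_{s|y}\le1/\theta$, so
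$$\dim U\ge\theta^{|B|+1}\sum_{M\in\mathscr M}\Delta_M .$$

To check U1, take $t\in A(s)$. Either $t\in A(M')$, or $t\in B$ and so $t\notin A(M')\cup M'$. By (B), the $t$-sections are zero in the first case and multiples of $\tilde q_{t|x}=r_{t|x}$ in the second.

To check U2, note that $H$ is the disjoint union of $B$ and the top set $S:=\bigcup_{M\in\mathscr M}(A(M')\cup M')$. Each $\varphi\in U$ depends only on $x_S$. If $\varphi(x)\ne0$, then $x$ extends a good $y'$ for some $M\in\mathscr M$. Take a corresponding extension $y$ and replace $x_B$ by $y_B$. The new configuration agrees with $x$ on $S$ and with $y$ on $A(M)$. These two top sets cover $H$, so it is possible. It lies in $Z$ and gives $\varphi$ the same value as $x$ does.

Lemma 9 now gives
$$\ln\nu\ge\frac{\theta^{\sqrt n+10}}{10^4n^3}\cdot\frac{\Delta}{2n\beta}.$$
In both cases, $\ln\nu\ge n^{-c\sqrt n}\Delta$ for a constant $c$ that depends only on $\theta$. ∎

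### A.5 Proofs for Section 6

*Proof of Proposition 6.* The sections of $p$ are its pairs of masses at neighbouring configurations. Suppose that the tight graph is connected and that $p$ is the midpoint of $p',p''\in K^{\rm irr}$. Then $p'$ vanishes wherever $p$ does. It is also proportional to $p$ on each edge, because that section of $p$ lies on an extreme ray of the local cone. By connectedness and normalisation, $p'=p$.

If the tight graph is not connected, multiply $p$ by $1\pm\varepsilon$ on one component. A section is merely rescaled, unless its two entries are positive and lie in different components. Such a section is not an edge, so it is interior to the local cone and stays there for small $\varepsilon$. After normalisation, we obtain two distinct elements of $K^{\rm irr}$ with $p$ strictly between them. ∎

*Proof of Corollary 7.* (a) Write $p(x)=f(x)\prod_s\overline p_s^{\,x_s}(1-\overline p_s)^{1-x_s}$. Condition (1) says that $f$ is non-negative and non-increasing in every coordinate. The support of $p$ is then a non-empty down-set, which is connected under the neighbour relation. Neighbours in the support form an edge exactly when their values of $f$ agree. The tight graph is therefore connected if and only if $f$ is constant on its support.

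(b) Here a zero mass forces zeros at all neighbours, so every $p\in K^{\rm irr}$ is positive. We can write $p(x)\propto\lambda^{f(x)}\prod_so_s^{x_s}$ for a unique $f$ with $f(0,\dots,0)=0$. Condition (1) says that $f$ differs by at most one between neighbours, and the edges are the pairs where it differs by exactly one.

If the tight graph is connected, then $f(x)$ is an integer with the parity of $\sum_sx_s$, so every pair of neighbours is an edge. Conversely, if every pair of neighbours is an edge, the tight graph is the whole cube, which is connected. ∎
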